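\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{myth}{Theorem}
\newtheorem{mylma}{Lemma}[section]
\newtheorem{mypro}{Proposition}
\newtheorem{myex}{Example}
\newcommand{\dia}[2]{\langle{#1}\rangle_{#2}}
\newcommand{\val}[1]{\|#1\|}
\newcommand{\sub}{\sqsubseteq}
\newcommand{\bq}{\mathbf{q}}

\begin{document}

\title{A Complete Conditional Logic for the\\ Ordinal Fusion of Ranked Belief States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liau's modal logics of belief fusion represent a belief state by a set of
possible worlds. He proposed extending them to plausibility rankings and
conditional connectives. We carry out this extension for all \emph{ordinal}
fusion rules, that is, all rules that compare two worlds using only the order
among the ranks that the agents give them. These include prioritized, Pareto,
pairwise majority, minimum, maximum and leximax fusion. The logic can combine
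any such rules in one formula and can express beliefs about fused beliefs. For
belief states with finitely many ranks, we give a sound and complete axiomatic
system, which has one inference rule with a fresh variable, and we prove the
finite model property. With no introspection or uniformity conditions on the
models, satisfiability is PSPACE-complete for every fixed number of agents and
EXPTIME-complete when that number is part of the input. We then show that the
restriction to ordinal rules matters. If a rule may combine comparisons of sums
of two ranks, the logic of seven agents has no recursive axiomatization, even
without nested conditionals.
\end{abstract}

\section{Introduction}
A program that gathers information from several sources has to combine reports
that disagree. Often it must also reason about the combination. It may need to
know whether a conclusion would survive a different assessment of the sources,
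or what one source expects a group of others to conclude. For such reasoning,
the fusion operators have to belong to the logical language.

Liau \cite{liau} obtained languages of this kind by joining multi-agent
epistemic logic \cite{fag} with Cholvy's multi-source reasoning \cite{cho}. Each
reliability ordering of the agents becomes a modal operator, and two strategies
for resolving conflicts are completely axiomatized. The belief state of an agent
in these logics is a set of possible worlds. In the theory of belief revision,
however, a belief state also says which of the rejected worlds are more
plausible than others. It is a total pre-order \cite{km}, an ordinal conditional
function \cite{spo} or a possibility distribution \cite{dlp}. In Section 7.3 of
his paper, Liau observes that conditional connectives are needed to exploit
such states, and he leaves the logic of their fusion for future research.

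Later logics have treated particular ways of combining orderings, chiefly
intersection and lexicographic priority \cite{gir,vel,cgr}. Many other ways are
in use, and a general treatment meets a difficulty that does not arise for one
agent. A fused relation need not be total, and under majority rule it need not
even be acyclic. A conditional then says that each world of some kind is beaten
by another world, which depends on the first. This second world may in turn have
to be beaten under a different rule, and so on. Whether all these demands can be
met with finitely many ranks is a global question about several interacting
orderings. Questions of this sort easily become undecidable: two total
pre-orders already make finite satisfiability undecidable for two-variable
first-order logic \cite{sz}.

We show that for conditionals the question has a uniform answer. Call a fusion
rule \emph{ordinal} if its verdict on two worlds depends only on the order among
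the ranks that the agents assign to those two worlds. The rule may compare the
ranks of different agents, and it need not be transitive or monotone. We define
one logic, CBF$_n$, that contains a conditional for every ordinal rule on $n$
agents. Its models have finitely many ranks in each belief state, and belief
states may vary from world to world. The results are as follows.
\begin{enumerate}
\item CBF$_n$ has a sound and complete axiomatic system, has the finite model
property, and is decidable (Theorem~\ref{thm1}). The same holds when every
ranking covers all worlds, as in \cite{liau}. For a fragment containing the
conditionals of all the usual rules, allowing arbitrary ordinal numbers as ranks
does not change the logic (Proposition~\ref{prop1}).
\item Over general models, satisfiability is PSPACE-complete for each fixed $n$,
as it is for the modal logic KD. It is EXPTIME-complete when $n$ is part of the
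input (Theorem~\ref{thm2}).
\item If rules may also combine comparisons of sums of two ranks, then for
$n\geq7$ the valid formulas are not recursively enumerable
(Theorem~\ref{thm3}).
\end{enumerate}
The main step uses the reliability orderings of \cite{liau} as a tool. From each
of finitely many definable sets we keep only the worlds selected by prioritized
fusion, one for each ordering of the agents and their reversals. These worlds
turn out to carry enough information to rebuild a finite model for all ordinal
rules at once.

Section~\ref{sec2} recalls prioritized fusion and defines the ordinal rules.
Section~\ref{sec3} presents the logic and its axioms, and Section~\ref{sec4}
its complexity. Sums of ranks are considered in Section~\ref{sec5}. We compare
the results with earlier work in Section~\ref{sec6} and close with some open
questions. All proofs are in the appendix.

\section{Logical Preliminary}\label{sec2}
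\subsection{Fusion by level skipping}
Let the agents be $1,\ldots,n$. In \cite{liau}, the belief state of agent $i$ at
a world $u$ is a nonempty set ${\cal R}_i(u)$ of worlds. Given an ordering
$O=(i_1>\cdots>i_m)$ of some of the agents, the level skipping strategy starts
from ${\cal R}_{i_1}(u)$ and intersects it with
${\cal R}_{i_2}(u),\ldots,{\cal R}_{i_m}(u)$ in turn, omitting any step that
would give the empty set. Call the result ${\cal R}_O(u)$. The formula
$[O]\varphi$ says that $\varphi$ holds throughout ${\cal R}_O(u)$. For a set
$\Omega$ of orderings, $[\Omega]\varphi$ says the same of
$\bigcap_{O\in\Omega}{\cal R}_O(u)$. Distributed belief is the case in which
each ordering in $\Omega$ consists of one agent.

\subsection{Ranked belief states and ordinal rules}
A \emph{profile} on a nonempty set $D$ consists of a linearly ordered set $L$ of
ranks and functions $\kappa_1,\ldots,\kappa_n:D\to L$. A lower rank means
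greater plausibility.

An \emph{ordinal rule} is a Boolean combination $f$ of comparisons
$\xi\leq\xi'$, where $\xi$ and $\xi'$ are among the variables
$x_1,\ldots,x_n,y_1,\ldots,y_n$. We write $v\mathrel{f}w$, and say that $v$
\emph{beats} $w$, if $f$ is true for $x_i=\kappa_i(v)$ and $y_i=\kappa_i(w)$.
There are only finitely many ways to order $2n$ ranks, so every relation that
depends only on this order is given by an ordinal rule. We abbreviate
$x_i\leq y_i$ by $\leq_i$ and $x_i<y_i$ by $<_i$. Some ordinal rules are:
\begin{itemize}
\item prioritized fusion along $O=(i_1>\cdots>i_m)$, as in \cite{ms}:
\[{\rm lex}_O=\bigvee_{k\leq m}
({\leq_{i_1}}\wedge\cdots\wedge{\leq_{i_{k-1}}}\wedge{<_{i_k}});\]
\item unanimity in a group $G$, ${\rm un}_G=\bigwedge_{i\in G}{<_i}$, Pareto
dominance, and the strict part of fusion along a partial reliability ordering
\cite{ars};
\item pairwise majority, ${\rm maj}$, which holds if
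$|\{i:x_i<y_i\}|>|\{i:y_i<x_i\}|$, and its weighted versions;
\item comparison of the minima, maxima or medians of the two rank vectors, and
lexicographic comparison of the sorted vectors. The maximum and leximax rules
underlie the operators Max and GMax of \cite{kp}.
\end{itemize}
The first three items never compare the ranks of different agents, so they apply
to total pre-orders with no common scale.

Level skipping is prioritized fusion with two ranks. If $\kappa_i$ is $0$ on
${\cal R}_i(u)$ and $1$ elsewhere, induction on the length of $O$ shows that
${\cal R}_O(u)$ is the set of worlds unbeaten under ${\rm lex}_O$.

\section{Conditional Belief Fusion}\label{sec3}
The language of CBF$_n$ has well-formed formulas (wffs) and \emph{expressions}.
An expression denotes a set of worlds, which may depend on the belief states at
the world of evaluation. Let $\Phi_0$ be a countably infinite set of atoms.
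\begin{itemize}
\item Atoms are wffs, and wffs are closed under $\neg$ and $\vee$. If $a,b$ are
expressions and $f$ is an ordinal rule, then $Aa$ and $a\rhd_f b$ are wffs,
called \emph{modal} wffs.
\item Wffs and the constants $d_{ij}$ are expressions. If $a,b$ are expressions,
so are $\neg a$, $a\vee b$ and $\dia{r}{ij}a$. Here $i,j$ are agents and $r$ is
one of $\leq,<,\geq,>$.
\end{itemize}
The connectives $\wedge,\supset,\equiv,\top,\bot$ are defined as usual. The
\emph{depth} of an expression is its nesting depth of $A$ and $\rhd$.

A \emph{model} consists of a nonempty set $W$, a truth assignment
$V:\Phi_0\to2^W$ and, for each $u\in W$, a nonempty set $W_u\subseteq W$ with
functions $\kappa^u_1,\ldots,\kappa^u_n:W_u\to\mathbb{N}$ of finite range. It is
\emph{uniform} if $W_u=W$ for every $u$. The value $\val{a}_u\subseteq W_u$ of an
expression is given by
\begin{align*}
\val{\varphi}_u&=\{w\in W_u: w\models\varphi\},\\
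\val{d_{ij}}_u&=\{w\in W_u:\kappa^u_i(w)\leq\kappa^u_j(w)\},\\
\val{\dia{r}{ij}a}_u&=\{w\in W_u:\kappa^u_i(v)\mathrel{r}\kappa^u_j(w)
\text{ for some }v\in\val{a}_u\},
\end{align*}
with $\neg$ and $\vee$ read as complement in $W_u$ and union. Satisfaction is
classical for atoms and Boolean connectives, and
\begin{enumerate}
\item $u\models Aa$ iff $\val{a}_u=W_u$;
\item $u\models a\rhd_f b$ iff for every $w\in\val{a}_u$ there is
$v\in\val{b}_u$ with $v\mathrel{f}w$ in the profile at $u$.
\end{enumerate}
We write $\models\varphi$ if $\varphi$ holds at every world of every model.

The \emph{conditional} for the rule $f$ is the abbreviation
\[[f\circ a]b\;=\;(a\wedge\neg b)\rhd_f a.\]
It says that $b$ holds at all $a$-worlds that no $a$-world beats. In other
words, $b$ is believed when the agents' states are fused by $f$ and the result
is revised by $a$. Agent $i$'s own belief is $[{<_i}\circ\top]\varphi$. In
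uniform models with two ranks, Liau's $[\Omega]\varphi$ is
$[(\bigvee_{O\in\Omega}{\rm lex}_O)\circ\top]\varphi$.

\begin{myex}{\rm
Let $n=3$ and consider
\[\neg A\neg p_1\wedge(p_1\rhd_{{\rm un}_{\{1,2\}}}p_2)
\wedge(p_2\rhd_{{\rm un}_{\{2,3\}}}p_3)
\wedge(p_3\rhd_{{\rm un}_{\{1,3\}}}p_1).\]
This wff is satisfied by three worlds, for $p_1,p_2,p_3$ respectively, with rank
vectors $(1,2,0)$, $(0,1,2)$ and $(2,0,1)$. It implies
$[{\rm maj}\circ(p_1\vee p_2\vee p_3)]\bot$, so majority fusion becomes
inconsistent under this revision. If the last group is changed to $\{1,2\}$, the
wff is unsatisfiable, since agent 2's ranks would descend forever. $\Box$}
\end{myex}

To state the axioms, write $Ea$ for $\neg A\neg a$ and $a\sub b$ for
$A(a\supset b)$. Let $r^{-1}$ be the converse of $r$. The wff
\[Pt(c)=\bigwedge_i\,(c\sub\neg\dia{<}{ii}c)\]
says that all $c$-worlds have the same rank vector. If this is so and there is a
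$c$-world, then the worlds that beat it under $f$ are the value of an expression
$f^{\downarrow}c$. This expression is obtained from $f$ by the replacements
\[\begin{array}{lcl@{\qquad}lcl}
x_i\leq x_j&\mapsto&d_{ij},&
x_j\leq y_i&\mapsto&\neg\dia{<}{ij}c,\\
y_i\leq x_j&\mapsto&\dia{\leq}{ij}c,&
y_i\leq y_j&\mapsto&\dia{\leq}{11}(c\wedge d_{ij})\vee\dia{\geq}{11}(c\wedge d_{ij}).
\end{array}\]
Finally, put
\[T_f(a,b,c)\;=\;(Pt(c)\wedge E(c\wedge a))\supset E(b\wedge f^{\downarrow}c).\]
The axiomatic system is given in Figure~\ref{fig1}. We write $\vdash\varphi$ if
$\varphi$ is derivable from its axioms by its rules.

\begin{figure}[t]
\framebox[\textwidth]{\parbox{0.95\textwidth}{
\begin{enumerate}
\item Axioms:
\begin{description}
\item P: every wff that is a propositional tautology
\item A1: $Aa$, if the expression $a$ is a propositional tautology
\item A2: $(Aa\wedge(a\sub b))\supset Ab$
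\item A3: $E\top$
\item O1: $(a\sub b)\supset(\dia{r}{ij}a\sub\dia{r}{ij}b)$ and
$\dia{r}{ij}\bot\sub\bot$
\item O2: $a\sub\dia{\leq}{ii}a$ and $\dia{<}{ij}a\sub\dia{\leq}{ij}a$
\item O3: $\dia{r'}{jk}\dia{r}{ij}a\sub\dia{r''}{ik}a$ for
$r,r'\in\{\leq,<\}$, where $r''$ is $\leq$ if both $r$ and $r'$ are $\leq$, and
is $<$ otherwise
\item O4: $(a\sub\dia{<}{ij}b)\vee(b\sub\dia{\leq}{ji}a)$
\item O5: $(a\wedge d_{ij})\sub\dia{\leq}{ij}a$ and
$(a\wedge\neg d_{ij})\sub\dia{<}{ji}a$
\item O6: $E(a\wedge\dia{r}{ij}b)\equiv E(b\wedge\dia{r^{-1}}{ji}a)$
\item L: $Ea\supset E(a\wedge\neg\dia{r}{ii}a)$ for $r\in\{<,>\}$
\item F: $(a\rhd_f b)\supset T_f(a,b,c)$
\end{description}
\item Rules of Inference:
\begin{description}
\item R1: from $\varphi$ and $\varphi\supset\psi$ infer $\psi$
\item R2: from $\varphi$ infer $A\varphi$
\item R3: from $\varphi\supset T_f(a,b,p)$ infer $\varphi\supset(a\rhd_f b)$,
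if the atom $p$ does not occur in $\varphi$, $a$ or $b$
\end{description}
\end{enumerate}}}
\caption{The axiomatic system for CBF$_n$}\label{fig1}
\end{figure}

Axioms O1--O6 describe a linear scale. Axiom L says that every nonempty
definable set has a most plausible and a least plausible member for each agent.
Fusion enters only through F and R3, which eliminate and introduce the
quantifier ``for every $a$-world''. The fresh atom in R3 is used as in Gabbay's
irreflexivity rule \cite{gab}. For uniform models we add, for wffs $\varphi$,
\[{\rm U1}:\ A\varphi\supset\varphi,\qquad
{\rm U2}:\ E\varphi\supset AE\varphi.\]

\begin{myth}\label{thm1}
For every wff $\varphi$ of {\rm CBF}$_n$, $\models\varphi$ iff $\vdash\varphi$.
The system extended by {\rm U1} and {\rm U2} is sound and complete for uniform
models. In both cases a satisfiable wff has a finite model of the same kind,
whose size is bounded by a computable function of $n$ and the wff. Hence both
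logics are decidable.
\end{myth}

Small models for conditional logics of total pre-orders are usually obtained by
selecting a few worlds from a given model \cite{fh}. The next example shows why
this cannot prove Theorem~\ref{thm1}.

\begin{myex}{\rm
Let $n=4$ and consider
\[Ep\wedge(p\rhd_{{\rm un}_{\{1,2\}}}\neg p)
\wedge(\neg p\rhd_{{\rm un}_{\{3,4\}}}p).\]
Take $p$-worlds $w_k$ and $\neg p$-worlds $v_k$ for $0\leq k<m$, and put
$e_k=(2k,2m-2k)$. Agents 1 and 2 give $v_k$ the ranks $e_k$ and give $w_k$ the
ranks $e_k+(1,1)$. Agents 3 and 4 give $w_{k+1\bmod m}$ the ranks $e_k$ and give
$v_k$ the ranks $e_k+(1,1)$. The only witness for $w_k$ is $v_k$, and the only
witness for $v_k$ is $w_{k+1\bmod m}$. So the wff holds in this profile but in
no proper part of it, however large $m$ is. A small model needs new ranks.
$\Box$}
\end{myex}

Belief revision often allows infinite well-founded rankings. Call a rule
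\emph{downward} if it remains true whenever some of the $x_i$ are decreased. All
the rules listed in Section~\ref{sec2} are downward. Call a wff downward if all
its rules are downward and it contains neither $\dia{\geq}{ij}$ nor
$\dia{>}{ij}$.

\begin{mypro}\label{prop1}
Allow the $\kappa^u_i$ to be arbitrary functions into the ordinal numbers. A
downward wff is valid in all such models iff it is derivable in {\rm CBF}$_n$.
The same holds for uniform models and the system with {\rm U1} and {\rm U2}.
\end{mypro}

\section{Complexity of Reasoning}\label{sec4}
The proof of Theorem~\ref{thm1} describes a profile by a short certificate,
which can be checked without constructing the profile. This gives the exact
complexity.

\begin{myth}\label{thm2}
Consider satisfiability in the class of all models.
\begin{enumerate}
\item For each fixed $n\geq1$ it is PSPACE-complete. If the depth is also
bounded, it is NP-complete.
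\item If $n$ is part of the input, it is EXPTIME-complete, even for wffs of
depth one.
\end{enumerate}
\end{myth}
Thus, for a fixed group of agents, adding conditionals for all ordinal rules
leaves the complexity class of the underlying doxastic logic unchanged.

\section{Incorporating Sums of Ranks}\label{sec5}
The majority merging considered in Section 6.3 of \cite{liau} is different from
pairwise majority. It adds up the distances of a world from the agents' beliefs,
so it is not ordinal. To incorporate its simplest case, let $\leq_{i+j}$ and
$<_{i+j}$ stand for
\[x_i+x_j\leq y_i+y_j\qquad\text{and}\qquad x_i+x_j<y_i+y_j.\]
An \emph{additive rule} is built from $\leq_i$, $<_i$, $\leq_{i+j}$ and
$<_{i+j}$ by $\wedge$ and $\vee$. Such a rule treats merged pairs as virtual
agents and then fuses these, much as $[\Omega]$ fuses the virtual agents given
by several orderings.

\begin{myth}\label{thm3}
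Let $n\geq7$. Consider the Boolean combinations of conditionals
$[f\circ\varphi]\psi$, where $f$ is additive and $\varphi,\psi$ are
propositional. The valid ones do not form a recursively enumerable set. This
remains true if models are required to be uniform, and also if the functions
$\kappa^u_i:W_u\to\mathbb{N}$ may have infinite range.
\end{myth}
Consequently no logic containing these conditionals has a sound and complete
recursive axiomatization. The proof uses several sums inside one rule. It does
not apply to a language in which each conditional refers to a single sum.

\section{Related Works}\label{sec6}
\subsection{Logics of belief fusion}
Andr\'eka, Ryan and Schobbens \cite{ars} study the algebra of priority
operators, and Baltag and Smets \cite{bs} study how merges of plausibility
orderings can be reached by communication. Girard \cite{gir} gives a modal logic
of lexicographic aggregation. Vel\'azquez-Quesada \cite{vel} axiomatizes
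lexicographic upgrade based on reliability. The closest work is that of
Christoff, Gratzl and Roy \cite{cgr}, who axiomatize modalities for priority
merge and intersection. Lorini and Rozplokhas \cite{lr} axiomatize distributed
belief with explicit numerical grades.

Each of these works concerns a particular family of operators. We know of no
earlier completeness or decidability theorem for the conditionals of all ordinal
rules. On the other hand, CBF$_n$ has no primitive operator that moves along an
arbitrary fused relation and can be iterated within one profile. We therefore do
not claim that it subsumes those logics.

\subsection{Conditional logic and logics of several orders}
The connective $\rhd_f$ is comparative possibility in the sense of Lewis
\cite{lew}, in the form used for partial orders by Halpern \cite{hal}. The
operators $\dia{r}{ii}$ are close to those of Boutilier's logic CO \cite{bou}.
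Friedman and Halpern \cite{fh} determine the complexity of the standard
conditional logics, in which orderings are not fused.

A Boolean combination of modal wffs of depth one that never compares ranks of
different agents translates into two-variable logic with $n$ total pre-orders.
Finite satisfiability for that logic is undecidable with two total pre-orders
\cite{sz}, and with three linear orders \cite{kie}. Our decidability result thus
cannot be obtained from this translation.

\subsection{Sources of the method}
Three ideas in the proof have counterparts in program verification. Our way of
updating an ordering of the agents is a form of Safra's index appearance record
\cite{saf}. The analysis of descending sequences through order patterns is close
to Ben-Amram's treatment of monotonicity constraints \cite{ben}. Placing new
values in exponentially large gaps was used by Exibard, Filiot and Khalimov
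\cite{efk} for games on ordered data. For completeness we must start from a
structure in which only the \emph{definable} sets have extrema, since this is
all that the axioms provide. Lemma~\ref{compress} does so by pairing each
ordering of the agents with the world that it selects.

\section{Conclusions and Further Research}
The conditional logic of fusion proposed in \cite{liau} can be built for all
ordinal rules together. Over finitely many ranks it is complete and decidable,
and the orderings used for cautious fusion are the key to the proof. Once rules
may combine several sums of ranks, no recursive axiomatization exists for seven
or more agents.

We have not determined whether R3 can be replaced by finitely many axiom
schemata, nor the least number of agents for which Theorem~\ref{thm3} holds. We
have also not treated introspective agents with their own information
partitions, the exact complexity for uniform models, or the fusion of belief
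functions.

\appendix
\section{Proofs of the Theorems and the Proposition}
\subsection{Proof of Theorem \ref{thm1}}
Soundness of the axioms and of R1 and R2 follows directly from the semantics.
For O4, if some $a$-world $w$ has no $b$-world $v$ with
$\kappa_i(v)<\kappa_j(w)$, then $w$ witnesses the second disjunct. For R3,
suppose that $u\models\varphi$ and that $w\in\val{a}_u$ is beaten by no member
of $\val{b}_u$. Put $V(p)=\{w\}$. This leaves $\varphi,a,b$ unaffected and makes
$T_f(a,b,p)$ false at $u$. It also preserves uniformity.

For completeness we first reduce the construction of a model to that of single
profiles. We then obtain a possibly infinite profile from a consistent wff,
compress it to a finite certificate, and expand the certificate to a finite
profile.

\subsubsection*{Labelled profiles}
Fix a finite nonempty set $\Sigma$ of expressions closed under subexpressions,
and let $\ell=|\Sigma|$. A \emph{type} is the set of wffs of $\Sigma$ made true
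by some Boolean assignment to the atoms and modal wffs. For a type $t$, let
$\chi_t$ be the conjunction of its members and of the negations of the other
wffs of $\Sigma$.

A \emph{labelled profile} is a profile on a set $D$ together with a type
$\lambda(w)$ for each $w\in D$. Each $a\in\Sigma$ has a value
$\val{a}\subseteq D$: a wff $\varphi$ has the value
$\{w:\varphi\in\lambda(w)\}$, and the other clauses are those of
Section~\ref{sec3}. The profile \emph{realizes} $t$ if each modal wff of
$\Sigma$ belongs to $t$ exactly when its truth condition holds for these values.

A labelled profile is \emph{smooth} if there is a Boolean algebra $\cal A$ of
subsets of $D$ such that
\begin{itemize}
\item $\cal A$ contains $\val{a}$ for $a\in\Sigma$, and the sets
$\{\kappa_i\leq\kappa_j\}$, $\{\kappa_i\leq k\}$ and $\{\kappa_i<k\}$ for all
$i,j$ and all ranks $k$;
\item each $\kappa_i$ attains a minimum and a maximum on each nonempty member of
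$\cal A$.
\end{itemize}
In a model, the profile at $u$, labelled by the types true at its worlds, is
smooth and realizes the type of $u$.

\begin{mylma}\label{glue}
Let $T$ be a nonempty set of types. Suppose each $t\in T$ is realized by a
finite labelled profile $D_t$ with labels in $T$. Then some model with
$\sum_t|D_t|$ worlds satisfies every $\chi_t$, $t\in T$, at some world. If every
$D_t$ uses all labels in $T$, the model can be taken uniform.
\end{mylma}
{\bf Proof}: We may assume that all ranks are natural numbers. Let $W$ be the
disjoint union of the $D_t$, and read the atoms off the labels. Let the profile
at $u$ be $D_{\lambda(u)}$. By simultaneous induction, a wff of $\Sigma$ holds
at $u$ iff it is in $\lambda(u)$, and $\val{a}_u$ is the value of $a$ in
$D_{\lambda(u)}$.

In the second case, extend the identity on $D_t$ to a label-preserving map
$g_t:W\to D_t$. Put $W_u=W$ and
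$\kappa^u_i=\kappa_i\circ g_{\lambda(u)}$. The same induction applies, with
$\val{a}_u$ now the inverse image of the value in $D_{\lambda(u)}$. $\Box$

\subsubsection*{From consistency to a smooth profile}
A wff is consistent if its negation is not derivable. The next lemma holds with
or without U1 and U2.

\begin{mylma}\label{henkin}
Every consistent wff belongs to a maximal consistent set $\Gamma$ with the
following property. Some smooth labelled profile realizes $\Gamma\cap\Sigma$,
and its labels are exactly the types $t$ with $E\chi_t\in\Gamma$.
\end{mylma}
{\bf Proof}: Enumerate the wffs and add each of them or its negation, keeping
the finite set built so far consistent. Whenever $\neg(a\rhd_f b)$ is added, add
also $\neg T_f(a,b,p)$ for a new atom $p$. By R3 this preserves consistency. Let
$\Gamma$ be the result.

By A1--A3, $\{a:Aa\in\Gamma\}$ is a consistent propositional theory. We work in
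its Lindenbaum algebra. The order of this algebra holds between $a$ and $b$ iff
the wff $a\sub b$ is in $\Gamma$, and we denote it by $\sub$ too. We have
$a\neq0$ iff $Ea\in\Gamma$. By O1, each $\dia{r}{ij}$ is a monotone operation
that fixes $0$.

Call $c$ a \emph{name} if $c\neq0$ and $c\wedge\dia{<}{ii}c=0$ for all $i$. A
nonzero element below a name is a name. Below every $a\neq0$ there is a name:
put $a_0=a$ and $a_i=a_{i-1}\wedge\neg\dia{<}{ii}a_{i-1}$; then $a_n$ is a name
by L and monotonicity. Let $D$ be the set of ultrafilters that contain a name,
and put $\widehat a=\{w\in D:a\in w\}$. Then $a\mapsto\widehat a$ is an
embedding of Boolean algebras.

On $D\times\{1,\ldots,n\}$ define
\[(v,i)\preceq(w,j)\quad\text{iff}\quad
\dia{\leq}{ij}a\in w\text{ for all }a\in v.\]
This is a pre-order by O2 and O3. In (i)--(iii), let $c\in v$ be a name, and in
(i)--(v), let $r\in\{\leq,<\}$.

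(i) \emph{If $\dia{r}{ij}a\in v$, then $c\sub\dia{r}{ij}a$.} The element
$c'=c\wedge\dia{r}{ij}a$ is nonzero and disjoint from $\dia{<}{jj}c$. Hence O4
gives $c\sub\dia{\leq}{jj}c'$, and O3 gives the claim.

(ii) \emph{$(v,i)\preceq(w,j)$ iff $\dia{\leq}{ij}c\in w$.} One direction is
immediate. For the other, let $a\in v$. By O2 and (i),
$c\sub\dia{\leq}{ii}a$, so $\dia{\leq}{ij}c\sub\dia{\leq}{ij}a$ by O3.

(iii) \emph{$(w,j)\not\preceq(v,i)$ iff $\dia{<}{ij}c\in w$.} Let $e\in w$ be a
name. If $(w,j)\not\preceq(v,i)$, then $c\not\sub\dia{\leq}{ji}e$ by (ii), so
$e\sub\dia{<}{ij}c$ by O4. Conversely, if both $(w,j)\preceq(v,i)$ and
$\dia{<}{ij}c\in w$, then O3 gives $\dia{<}{ii}c\in v$, which is impossible.

By (ii), (iii) and O2, $\preceq$ is total. Let $L$ be its set of equivalence
classes and let $\kappa_i(v)$ be the class of $(v,i)$. For every name $c\in v$
we now have
\begin{equation}\label{eq1}
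\kappa_i(v)\mathrel{r}\kappa_j(w)\quad\text{iff}\quad\dia{r}{ij}c\in w.
\end{equation}
In particular, all members of $\widehat c$ have the same rank vector. By O5 and
(\ref{eq1}), $d_{ij}\in v$ iff $\kappa_i(v)\leq\kappa_j(v)$.

(iv) \emph{$\dia{r}{ij}a\in w$ iff $\kappa_i(v)\mathrel{r}\kappa_j(w)$ for some
$v\in\widehat a$.} From right to left, apply (\ref{eq1}) to a name in $v$ below
$a$. From left to right, $a\neq0$, so by L some $v$ contains
$a\wedge\neg\dia{<}{ii}a$. If $\kappa_i(v)\mathrel{r}\kappa_j(w)$ fails, then
$\kappa_j(w)\mathrel{r'}\kappa_i(v)$, where $\{r,r'\}=\{\leq,<\}$. The direction
already proved gives $\dia{r'}{ji}\dia{r}{ij}a\in v$. Then $\dia{<}{ii}a\in v$
by O3, a contradiction.

(v) \emph{$\dia{r^{-1}}{ji}a\in v$ iff $\kappa_i(v)\mathrel{r}\kappa_j(w)$ for
some $w\in\widehat a$.} Choose a name $c\in v$ below whichever of
$\dia{r^{-1}}{ji}a$ and its complement belongs to $v$. The left side then holds
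iff $c\wedge\dia{r^{-1}}{ji}a\neq0$. By O6 this is equivalent to
$a\wedge\dia{r}{ij}c\neq0$, and by (\ref{eq1}) to the right side.

Thus the sets $\widehat a$ obey all the clauses for forming expressions. It
follows that $\widehat{f^{\downarrow}c}=\{v:v\mathrel{f}w\}$ whenever $c\in w$
is a name. If $(a\rhd_f b)\in\Gamma$ and $w\in\widehat a$, axiom F applied to a
name in $w$ gives $v\in\widehat b$ with $v\mathrel{f}w$. If
$(a\rhd_f b)\notin\Gamma$, then $\neg T_f(a,b,p)\in\Gamma$ for some $p$, and any
$w$ containing $p\wedge a$ is a counterexample. Also $Aa\in\Gamma$ iff
$\widehat a=D$.

Label each $w$ by the wffs of $\Sigma$ that it contains. The profile then
realizes $\Gamma\cap\Sigma$ and has the stated labels. The sets $\widehat a$
witness smoothness: they include the required sets by (\ref{eq1}), and the
extrema exist by L, (iv) and (v). $\Box$

\subsubsection*{Certificates}
Let $K$ be a finite chain with at least two elements. We consider tuples, taken
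from a larger chain, whose entries lie between the ends of $K$. The
\emph{pattern} of a tuple records how its entries compare with each other and
with the elements of $K$. Its \emph{marks} are its entries and the elements of
$K$. Its \emph{intervals} are the intervals $[\alpha,\beta]$ with marks
$\alpha<\beta$ as ends. Tuples with the same pattern have corresponding
intervals, so we may speak of the intervals of a pattern. The pattern of a pair
$(\bq',\bq)$ of $n$-tuples is that of their concatenation. It determines the
truth of $f(\bq',\bq)$ for every ordinal rule $f$, and all inclusions between
intervals of $\bq'$ and of $\bq$.

A \emph{state} $s$ consists of a type (its label), a pattern of an $n$-tuple,
and a positive integer weight $\rho(s,J)$ for each interval $J$ of the pattern.
A \emph{step} from $s$ to $s'$ is a pattern of a pair $(\bq',\bq)$ such that
$\bq$ and $\bq'$ have the patterns of $s$ and $s'$ respectively and, for
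intervals $J$ of $\bq$ and $J'$ of $\bq'$,
\begin{equation}\label{eq2}
J'=J\ \Rightarrow\ \rho(s',J')\leq\rho(s,J),\qquad
J'\subsetneq J\ \Rightarrow\ \rho(s',J')<\rho(s,J).
\end{equation}
A \emph{certificate} for a type $t$ consists of $K$, a finite nonempty family
$S$ of states, and subfamilies $S(a)$ for $a\in\Sigma$, subject to the following
conditions.
\begin{description}
\item[C1] $S(\varphi)$ is read off the labels and $S(d_{ij})$ off the patterns.
Negation and disjunction are complement and union.
\item[C2] For $\dia{r}{ij}a\in\Sigma$, either $S(a)$ and $S(\dia{r}{ij}a)$ are
both empty, or there is $k\in K$ with three properties. Some state of $S(a)$ has
$i$-th entry $k$. All states of $S(a)$ have $i$-th entry at least $k$ if
$r\in\{\leq,<\}$, and at most $k$ otherwise. Finally, $S(\dia{r}{ij}a)$ consists
of the states whose $j$-th entry $\alpha$ satisfies $k\mathrel{r}\alpha$.
\item[C3] For $Aa\in\Sigma$, we have $Aa\in t$ iff $S(a)=S$.
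\item[C4] If $(a\rhd_f b)\in t$, every state of $S(a)$ has a step satisfying $f$
to a state of $S(b)$.
\item[C5] If $(a\rhd_f b)\in\Sigma\setminus t$, some state of $S(a)$ has the
pattern of a tuple ${\bf k}\in K^n$ such that $f(\bq,{\bf k})$ is false whenever
$\bq$ has the pattern of a state of $S(b)$.
\end{description}
Put
\[N=2\ell\,\bigl(2n(n\ell+2)\bigr)^n\,(2n)!\qquad\text{and}\qquad
M=N(n\ell+n+2)^2.\]

\begin{mylma}[Compression]\label{compress}
If a smooth labelled profile realizes $t$, then $t$ has a certificate with
$|K|\leq n\ell+2$, at most $N$ states and weights at most $M$, whose labels all
occur in the profile. With the bounds $2^\ell N$ and $2^\ell M$ instead, the
certificate can be made to use every label of the profile.
\end{mylma}
{\bf Proof}: Add a new least and a new greatest element to $L$ and put them in
$K$. For each $\dia{r}{ij}a\in\Sigma$ with $\val{a}\neq\emptyset$, put in $K$
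the minimum of $\kappa_i$ on $\val{a}$ if $r\in\{\leq,<\}$, and the maximum
otherwise. For each $(a\rhd_f b)\in\Sigma\setminus t$, put in $K$ the $n$ ranks
of one counterexample. Then $|K|\leq n\ell+2$, and there are at most $(2n|K|)^n$
patterns of $n$-tuples. The pattern of a point is that of its rank vector.

A \emph{block} is a nonempty set consisting of all points of one pattern in
$\val{a}$, or of all points of one pattern in $D\setminus\val{a}$, for some
$a\in\Sigma$. For the second assertion of the lemma, split each block further
according to labels. All blocks belong to $\cal A$.

\emph{Nodes.} For each agent $i$ introduce a reversed agent $\bar\imath$ with
$\kappa_{\bar\imath}=\kappa_i$. Smaller ranks are \emph{better} for $i$, and
larger ranks are better for $\bar\imath$. These are the $2n$ \emph{signed
agents}. A \emph{node} is a pair $s=(B,O)$, where $B$ is a block and
$O=(\iota_1>\cdots>\iota_{2n})$ orders all signed agents. There are at most $N$
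nodes, or $2^\ell N$ if blocks were split. Choose $h(s)\in B$ so that
$(\kappa_{\iota_1}(h(s)),\ldots,\kappa_{\iota_{2n}}(h(s)))$ is lexicographically
best. Such a point exists by smoothness: keep the points best for $\iota_1$,
among them those best for $\iota_2$, and so on. Each set obtained is in
$\cal A$.

\emph{Edges.} Let $s=(B,O)$ be a node, $B'$ a block and $v\in B'$. Define a
partial map $g$ on signed agents. Let $g(i)$ be an agent $j$ for which
$\kappa_j(v)$ is greatest subject to $\kappa_j(v)\leq\kappa_i(h(s))$. Let
$g(\bar\imath)$ be a reversed agent $\bar\jmath$ for which $\kappa_j(v)$ is
least subject to $\kappa_j(v)\geq\kappa_i(h(s))$. Ties are broken by the least
index, and $g$ is undefined if there is no candidate. Form $O'$ by listing
$g(\iota_1),\ldots,g(\iota_{2n})$, omitting undefined entries and entries
already listed, and then appending the missing signed agents in a fixed order.
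Draw an edge from $s$ to $(B',O')$, marked by the pattern of the pair of rank
vectors of $v$ and $h(s)$. This pattern determines $g$.

\emph{Infinite paths.} Consider a path $s_0,s_1,\ldots$, with $s_m=(B_m,O_m)$,
whose edges come from points $v_m\in B_{m+1}$ and maps $g_m$. The points $v_m$
and $h(s_{m+1})$ have the same pattern. Embed $K$ in $\mathbb{Q}$. By density we
can choose successively $\bq^0,\bq^1,\ldots\in\mathbb{Q}^n$ so that
$(\bq^{m+1},\bq^m)$ has the pattern on the $m$-th edge. We claim:
\begin{quote}
$(*)$ If $\alpha_m$ is a mark of $\bq^m$ for each $m$ and the sequence
$(\alpha_m)$ is monotone, then it is eventually constant.
\end{quote}

A \emph{thread} starts with a signed agent at some time and follows the maps
$g_m$. Its value at time $m$ is the corresponding entry of $\bq^m$. We first
show that the value of an infinite thread is eventually constant. The place of
the thread in $O_m$ never increases, so from some time on it is a fixed number
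$k$. From then on, the first $k$ entries of $O_{m+1}$ are the $g_m$-images of
the first $k$ entries of $O_m$, in order. In particular their signs do not
change. Let $\tau_m$ list the ranks of $h(s_m)$ for the first $k$ entries of
$O_m$. Let $\tau'_m$ list the ranks of $v_m$ for the first $k$ entries of
$O_{m+1}$. By the definition of $g_m$, $\tau'_m$ is at least as good as $\tau_m$
in every component. It is strictly better in the last component if the value of
the thread changes at this edge. Since $v_m\in B_{m+1}$, the choice of
$h(s_{m+1})$ makes $\tau_{m+1}$ lexicographically at least as good as $\tau'_m$.
Thus $\tau_m$ never gets worse, and it improves whenever the value changes.
There are finitely many nodes, so this happens only finitely often.

Now suppose that $(\alpha_m)$ is nonincreasing and not eventually constant. The
other case is symmetric, using reversed agents. For all large $m$ we have
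$\alpha_m\notin K$, so $\alpha_m$ is an entry of $\bq^m$. Start a thread at time
$m$ with an unreversed agent having this entry. By induction and the maximality
in the definition of $g$, the thread is defined at every time $m'\geq m$, and
its value then lies in $[\alpha_{m'},\alpha_m]$. Let $\beta_m$ be its eventual
value. Then $\beta_m\leq\alpha_m$, and $\alpha_{m'}<\beta_m$ for all large $m'$.
Hence $\beta_{m'}<\beta_m$ for all large $m'$, and there are infinitely many
distinct numbers $\beta_m$. Each of them is an entry of all but finitely many of
the tuples $\bq^{m'}$. This is impossible, since a tuple has only $n$ entries.
So $(*)$ holds.

\emph{Weights.} Form a graph on the pairs $(s,J)$, where $J$ is an interval of
the pattern of $h(s)$. Draw an arc from $(s,J)$ to $(s',J')$ for each edge from
$s$ to $s'$ whose pattern gives $J'\subseteq J$. Call the arc \emph{strict} if
this inclusion is proper. No cycle contains a strict arc. Otherwise, repeating
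the cycle would give nested intervals of the tuples $\bq^m$ that shrink
infinitely often, whereas both their ends are eventually constant by $(*)$. Let
$\rho(s,J)$ be one plus the greatest number of strict arcs on a walk from
$(s,J)$. Each strict arc leaves a strongly connected component, so $\rho(s,J)$
is at most the number of vertices. This gives the stated bound on weights.

Regard each node $s$ as a state, with these weights and with the label and
pattern of $h(s)$. Every edge satisfies (\ref{eq2}) and so is a step. Put
$S(a)=\{s:h(s)\in\val{a}\}$. Every pattern that occurs in $\val{a}$ occurs in
$S(a)$, and likewise for the complements. Together with the choice of $K$, this
gives C1, C2, C3 and C5. For C4, let $s\in S(a)$ and take $v\in\val{b}$ with
$v\mathrel{f}h(s)$. Some block $B'\subseteq\val{b}$ contains $v$, and the edge
obtained from $B'$ and $v$ is the required step. $\Box$

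\begin{mylma}[Expansion]\label{expand}
If $t$ has a certificate, then $t$ is realized by a finite labelled profile with
the same set of labels. If the weights are at most $M'$, the profile has at most
$|S|\,(|K|(2n+2)^{M'+1})^n$ points.
\end{mylma}
{\bf Proof}: Put $Z=2n+2$. An interval with integer ends and length
$\gamma\geq Z$ can be cut at integers into any prescribed number of pieces up to
$n+1$, each of length at least
\begin{equation}\label{eq3}
\lfloor\gamma/(n+1)\rfloor\geq\gamma/Z.
\end{equation}
Embed $K$ in $\mathbb{N}$ with consecutive elements at distance $Z^{M'+1}$. Let
$D$ consist of all pairs $(s,\bq)$ such that $s\in S$, the tuple
$\bq\in\mathbb{N}^n$ has the pattern of $s$, and each interval $J$ of $\bq$ has
length $|J|\geq Z^{\rho(s,J)}$. The point $(s,\bq)$ has the label of $s$ and the
rank vector $\bq$. The size bound is clear. Every state occurs in a point, as we
see by cutting the gaps of $K$ according to (\ref{eq3}).

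Let $(s,\bq)\in D$ and let a step from $s$ to $s'$ be given. We find
$(s',\bq')\in D$ such that $(\bq',\bq)$ has the pattern of the step. The step
says which entries of $\bq'$ equal marks of $\bq$, and how the others are
arranged in the gaps between consecutive marks. Each gap has length at least
$Z$, because weights are positive. It receives at most $n$ new values, and we
place them according to (\ref{eq3}). An uncut gap counts as a single piece.

Let $J'$ be an interval of $\bq'$. It is a union of consecutive pieces. The gaps
containing these pieces together form an interval $J$ of $\bq$. If $J'=J$, then
$|J'|\geq Z^{\rho(s,J)}\geq Z^{\rho(s',J')}$ by (\ref{eq2}). Otherwise
$J'\subsetneq J$, and $J'$ contains a piece of every gap in $J$. By (\ref{eq3})
and (\ref{eq2}),
\[|J'|\geq|J|/Z\geq Z^{\rho(s,J)-1}\geq Z^{\rho(s',J')}.\]
So $(s',\bq')\in D$.

By C1, C2 and induction, $\val{a}=\{(s,\bq)\in D:s\in S(a)\}$. Conditions C3 and
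C5 then give the correct truth values to the wffs $Aa$ and to the wffs
$a\rhd_f b$ outside $t$. Those in $t$ are true by C4 and the construction of
$\bq'$. $\Box$

\subsubsection*{Completion of the proof}
Let $\varphi$ be consistent and let $\Sigma$ be its set of subexpressions. Let
$T$ be the set of types $t$ with $\chi_t$ consistent. One of them contains
$\varphi$. For each $t\in T$ apply Lemma~\ref{henkin} to $\chi_t$. The labels of
the resulting profile are in $T$ by R2. Lemmas \ref{compress} and \ref{expand}
make the profile finite, and Lemma~\ref{glue} gives a finite model of $\varphi$.

With U1 and U2, the operator $A$ obeys S5 on wffs. Take a maximal consistent set
$\Gamma_0$ containing $\varphi$, and put
\[T=\{t:E\chi_t\in\Gamma_0\},\qquad
\delta=\bigwedge_{t\in T}E\chi_t\wedge\bigwedge_{t\notin T}\neg E\chi_t.\]
By U1, some member of $T$ contains $\varphi$. By S5, $A\delta\in\Gamma_0$. So for
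$t\in T$ we have $E(\chi_t\wedge\delta)\in\Gamma_0$, and $\chi_t\wedge\delta$ is
consistent. Lemma~\ref{henkin}, applied to this wff, gives a smooth profile
realizing $t$ whose set of labels is exactly $T$. The second part of
Lemma~\ref{compress} and Lemma~\ref{expand} preserve this set, and
Lemma~\ref{glue} gives a finite uniform model.

In both cases the size bounds are computable. By soundness, every satisfiable
wff is consistent, so it has a model within these bounds. Only the order of the
ranks matters, so they can be taken below $n|W|$. An exhaustive search therefore
decides satisfiability. $\Box$

\subsection{Proof of Proposition \ref{prop1}}
Downward wffs are closed under negation. By Theorem~\ref{thm1} it suffices to
show that a downward wff satisfied in an ordinal-valued model has a finite
model, uniform if the given one is. Let $\Sigma$ be its set of subexpressions
and $T$ the set of types true in the model. For $t\in T$ take the labelled
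profile at a world of type $t$.

Dickson's lemma says that every subset of a finite product of well-orders has
finitely many componentwise minimal elements, and that each of its elements lies
above one of them. For each $a\in\Sigma$, keep one point of $\val{a}$ for each
minimal rank vector of $\val{a}$. Keep also one counterexample to each modal wff
outside $t$, and one point with each label.

In this finite subprofile the value of each $a\in\Sigma$ is the restriction of
its old value. This follows by induction, since the minimum of each $\kappa_i$
on $\val{a}$ is retained. False modal wffs keep their counterexamples, and true
wffs $Aa$ stay true. For a true $a\rhd_f b$, any witness can be replaced by a
retained point of $\val{b}$ below it, because $f$ is downward. So the subprofile
realizes $t$ and has the same labels. Now apply Lemma~\ref{glue}. $\Box$

\subsection{Proof of Theorem \ref{thm2}}
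Let $\Sigma$ be the set of subexpressions of the input wff.

\emph{Fixed $n$.} Let $\Sigma_k$ consist of the members of $\Sigma$ of depth at
most $k$. Every $\Sigma_0$-type is satisfiable. For $k\geq1$, a $\Sigma_k$-type
$t$ is satisfiable iff it has a certificate within the first bounds of
Lemma~\ref{compress} whose labels have satisfiable restrictions to
$\Sigma_{k-1}$. Necessity is that lemma. For sufficiency, expand the certificate
to a finite profile. For each point, take a separate model with a world
satisfying the restricted label. Add a new world $u$ whose atoms are given by
$t$ and whose profile is a copy of the expanded profile on the chosen worlds.
The arguments of the modal wffs of $\Sigma_k$ lie in $\Sigma_{k-1}$, so $u$ has
type $t$.

For fixed $n$, the numbers $N$ and $M$ and the number of patterns of pairs are
polynomial in $\ell$. A certificate can therefore be guessed and checked in
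polynomial time. Checking its labels recursively, one at a time, takes
nondeterministic polynomial space, so the problem is in PSPACE by Savitch's
theorem. For bounded depth it takes nondeterministic polynomial time.
NP-hardness is inherited from propositional logic. On wffs, $A$ is the box of an
arbitrary serial relation $u\mapsto W_u$, and satisfiability for KD is
PSPACE-hard \cite{lad}.

\emph{Variable $n$: upper bound.} Unmentioned agents can be dropped, so we may
assume that $n$ is at most the input length. Then $N$, $M$, the number of
patterns of pairs, and the number of states over $K$ with weights at most $M$
are all at most exponential in a polynomial of that length.

Start with the set $T$ of all types. Repeatedly delete any type that has no
certificate with $|K|\leq n\ell+2$, weights at most $M$ and labels in $T$. By
Lemma~\ref{compress}, no satisfiable type is ever deleted. By Lemmas
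\ref{expand} and \ref{glue}, every surviving type is satisfiable. It remains to
perform one test in exponential time.

Enumerate the choices of $K$, of the value $k$ or the alternative ``empty'' in
each instance of C2, and of the tuple ${\bf k}$ in each instance of C5. There
are exponentially many. Once they are fixed, membership of a state in $S(a)$
depends only on its label and pattern. The requirements on $S$ are then of three
kinds: conditions on each state separately, condition C4, and demands that a
state of some description be present. The first two kinds are preserved under
unions. The largest family meeting them is found by starting with all
individually permitted states and repeatedly removing those that violate C4.
Demands of the third kind are preserved by enlarging $S$, so it suffices to
check them on this largest family.

\emph{Variable $n$: lower bound.} It is EXPTIME-hard to decide, for formulas
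$\alpha,\beta$ of the basic modal logic K, whether some Kripke model makes
$\alpha$ true somewhere and $\beta$ true everywhere; see \cite{hem}. For each
subformula $\Box\psi$ take a new atom $p_\psi$ and two agents $(\psi,0)$ and
$(\psi,1)$. Let $\theta^*$ result from $\theta$ by replacing each outermost
$\Box\psi$ by $p_\psi$. Take a new atom $e_1$, and put
\[e_0=\neg e_1,\qquad b_{\psi,k}=e_{1-k}\wedge\neg\psi^*,\qquad
f_k=\bigwedge_\psi{\leq_{(\psi,k)}}.\]
Form the conjunction of $E\alpha^*$, $A\beta^*$ and, for each agent
$i=(\psi,k)$,
\[(e_k\wedge p_\psi)\sub\neg\dia{\leq}{ii}b_{\psi,k}
\qquad\text{and}\qquad
(e_k\wedge\neg p_\psi)\rhd_{f_k}b_{\psi,k}.\]
This wff has depth one and polynomial size.

If it holds at $u$, define a Kripke model on $W_u$ by letting an $e_k$-world $w$
see the $e_{1-k}$-worlds $v$ with $v\mathrel{f_k}w$. The two displayed conjuncts
show that $p_\psi$ holds at $w$ iff $\psi^*$ holds at all successors of $w$. So
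each subformula $\theta$ agrees with $\theta^*$, and the Kripke model is as
required.

Conversely, given a suitable Kripke model, take two copies $(w,0)$ and $(w,1)$
of each world. Make $e_k$ true on copy $k$, and make $p_\psi$ true where
$\Box\psi$ is. Agent $(\psi,k)$ gives rank $0$ to $(w,k)$ if
$w\models\Box\psi$, and to $(v,1-k)$ if $v\models\psi$. It gives rank $1$ to all
other points. If $w$ sees $v$, then $(v,1-k)\mathrel{f_k}(w,k)$. Using this
profile at every world satisfies all the conjuncts. $\Box$

\subsection{Proof of Theorem \ref{thm3}}
Take a deterministic two-counter machine, started with both counters zero in a
non-halting state $q_0$. Its non-halting state and the results of the two zero
tests determine the next state and increments
$\delta_1,\delta_2\in\{-1,0,1\}$. A zero counter is never decremented. The set
of such machines that do not halt is not recursively enumerable \cite{min}. We
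construct a wff of the stated form that is satisfiable iff the machine halts.

Call seven of the agents $0,1,2,0',1',2',c$. The atoms are the states of the
machine and $z_0,z_1,z_2$. For $j=1,2$ put
\[h_{j,0}={\leq_j}\wedge{\leq_{j'}},\qquad
h_{j,1}={\leq_{j+0'}}\wedge{\leq_{j'+0}},\qquad
h_{j,-1}={\leq_{j+0}}\wedge{\leq_{j'+0'}},\]
and let
\[f(\delta_1,\delta_2)={<_c}\wedge\bigwedge_{j=0}^2{\leq_{j+j'}}
\wedge h_{1,\delta_1}\wedge h_{2,\delta_2},\qquad
g=\bigvee_{j=0}^2({<_j}\vee{<_{j+j'}}).\]
The wff is the conjunction of the following.
\begin{enumerate}
\item $\neg[g\circ\top]\neg q_0$.
\item $[{<_j}\circ\top]z_j$ for $j=0,1,2$.
\item $\neg[({<_j}\vee{<_{j'}})\circ\theta]\bot$ for $(j,\theta)$ equal to
$(0,z_0)$, $(0,\neg z_0)$, $(1,z_1)$ and $(2,z_2)$.
\item $(q\wedge\zeta\wedge z_0)\rhd_{f(\delta_1,\delta_2)}(q^+\wedge\neg z_0)$
for each transition from $q$ to $q^+$ with increments $\delta_1,\delta_2$. Here
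$\zeta$ is the conjunction, for $j=1,2$, of $z_j$ if the transition finds
counter $j$ zero and of $\neg z_j$ otherwise.
\item $(q\wedge\neg z_0)\rhd_{f(0,0)}(q\wedge z_0)$ for each state $q$.
\end{enumerate}
Each rule $f=f(\delta_1,\delta_2)$ is transitive and strictly lowers $\kappa_c$.
Hence $\varphi\rhd_f\psi$ is equivalent to
$[f\circ(\varphi\vee\psi)]\neg\varphi$: the latter gives every $\varphi$-world a
descending sequence that can stop only at a $\psi$-world. So items 4 and 5 can
be written in the required form.

Suppose the wff holds at $u$, where the ranks may have infinite range in
$\mathbb{N}$. Subtracting a constant from one $\kappa^u_i$ affects no additive
rule, so assume that each has minimum $0$. Call a world of $W_u$ \emph{good} if
it minimizes each of the three sums $\kappa_j+\kappa_{j'}$. By item 1, there is
a good $q_0$-world $w_0$ with $\kappa_0=\kappa_1=\kappa_2=0$. By item 2,
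$\kappa_j=0$ implies $z_j$.

For each pair $(j,\theta)$ in item 3, some $\theta$-world minimizes both
$\kappa_j$ and $\kappa_{j'}$ among the $\theta$-worlds. Its sum cannot be
smaller than that of a good world, so every good $\theta$-world has these same
two ranks. Comparing with $w_0$, we see that a good world satisfies $z_j$ iff
$\kappa_j=0$ there. Moreover, all good $\neg z_0$-worlds have the same value
$\kappa_0=e$, and $e>0$.

Let $w$ be good and let $v$ beat it under $f(\delta_1,\delta_2)$. Then $v$ is
good. Writing $\Delta_i=\kappa_i(v)-\kappa_i(w)$, we get
$\Delta_{j'}=-\Delta_j$. The two inequalities in $h_{j,\delta_j}$ therefore say
exactly that
\begin{equation}\label{eq4}
\Delta_j=\delta_j\Delta_0\qquad(j=1,2).
\end{equation}
Say that a good world \emph{represents} the configuration $(q,m_1,m_2)$ if it
satisfies $q\wedge z_0$ and has $\kappa_j=em_j$ for $j=1,2$. The world $w_0$
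represents the initial configuration. From a world representing a non-halting
configuration, item 4 followed by item 5 leads, by (\ref{eq4}), to a world that
represents the next configuration and has smaller $\kappa_c$. Since ranks are
natural numbers, the machine halts.

Conversely, suppose that the machine halts after $m\geq1$ moves. Take worlds
\[w_0,v_1,w_1,\ldots,v_m,w_m.\]
At $v_k$ and $w_k$, the only true state atom is the state after $k$ moves, and
$\kappa_1,\kappa_2$ are the counter values at that time. Put
$\kappa_0(w_k)=0$ and $\kappa_0(v_k)=1$. For $j=0,1,2$, put
$\kappa_{j'}=\max\kappa_j-\kappa_j$ and let $z_j$ hold exactly where
$\kappa_j=0$. Let $\kappa_c$ decrease strictly along the list. All worlds are
good, and items 1--3 hold. For items 4 and 5, the next world in the list is a
witness by (\ref{eq4}). Using this profile at every world gives a finite uniform
model.

In each class of models named in the theorem, the negation of the wff is
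therefore valid iff the machine does not halt. $\Box$

\end{document}
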